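# Prescribing the Limits of the Inertial Extragradient Method for Pseudomonotone Split Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial extragradient method of Suantai, Petrot and Khonchaliew converges weakly to an unspecified solution of a pseudomonotone split equilibrium problem. We determine how much can be said about this solution. Let $\Omega\subset\mathbb R^d$ be compact and convex, let $K\subset\mathbb R^d\setminus\Omega$ be compact, and let $R:K\to\Omega$ be any continuous map that moves each point strictly closer to every point of $\Omega$. We construct a problem in a larger Euclidean space, with solution set $\Omega$, on which the method started at any $a\in K$ converges exactly to $R(a)$. One problem serves for all inertial parameters and step sizes in prescribed ranges. In finite dimensions, both conditions on $R$ are necessary when the inertial parameters vanish, so the result is a characterization. For monotone bifunctions, a limit that does not depend on the step size must instead be a nonexpansive function of the starting point.

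**Keywords:** split equilibrium problems; pseudomonotone bifunction; inertial extragradient method; solution selection; quasi-nonexpansive retraction

**MSC:** 47J25; 47H09; 65K15; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:H\times H\to\mathbb R$. The equilibrium problem [1] asks for a point of
$$EP(f,C)=\{x\in C: f(x,y)\ge0,\ \forall y\in C\}.$$
Tran et al. [2] extended Korpelevich's extragradient method [3] to this problem for pseudomonotone $f$, and Vinh and Muu [4] added an inertial term.

The split equilibrium problem of He [5] and Moudafi [6] couples two such problems through a bounded linear operator $A:H_1\to H_2$. It asks for a point of
$$\Omega=EP(f,C)\cap A^{-1}(EP(g,Q)).\tag{1}$$
He [5] treated monotone bifunctions by a proximal method, and Kim and Dinh [7] treated pseudomonotone ones by an extragradient method. In 2021, Suantai et al. [8] proposed the following inertial extragradient method (IEM):
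$$\begin{cases}
w_k=x_k+\theta_k(x_k-x_{k-1}),\\
y_k=\arg\min\{\lambda_kf(w_k,y)+\frac12\|y-w_k\|^2:y\in C\},\\
z_k=\arg\min\{\lambda_kf(y_k,y)+\frac12\|y-w_k\|^2:y\in C\},\\
u_k=\arg\min\{\mu_kg(Az_k,u)+\frac12\|u-Az_k\|^2:u\in Q\},\\
v_k=\arg\min\{\mu_kg(u_k,u)+\frac12\|u-Az_k\|^2:u\in Q\},\\
x_{k+1}=P_C\big(z_k+\eta A^*(v_k-Az_k)\big).
\end{cases}\tag{2}$$
Their Theorem 1 gives weak convergence of (2) to some element of $\Omega$. Their Theorem 2, on a Mann-type variant (MIEM), identifies the limit as the element of least norm. This raises the question of whether Theorem 1 can be improved by a description of its limit.

The general question of which solution an iteration selects was studied by Lemaire [9]. A Fejér monotone sequence can only converge to a solution that is at least as close to every solution as the starting point is. If the solution set is affine, this forces the limit to be the projection of the starting point (see [10, Chapter 5] and [11]). Iterations of nonexpansive maps have the further property that the limit depends nonexpansively on the starting point. That argument does not apply to (2), since Gorbunov et al. [12] showed that an extragradient step can increase distances. Negative results of other kinds concern the computability of fixed points [13] and the complexity of predicting the simplex method [14]. We know of no earlier characterization of the possible limit maps of an extragradient method.

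In this paper, we show that continuity and the strict Fejér inequality are the only restrictions on the limit of (2). Our setting is that of compact $\Omega\subset\mathbb R^d$ and a compact set of starting points in $\mathbb R^d\setminus\Omega$, with $H_1$ allowed to be any Euclidean space containing $\mathbb R^d$. The result is similar in spirit to Debreu's theorem on excess demand functions [15]. The proof borrows two ideas. One is to stabilize a system by applying feedback at favorable phases of an oscillation, as in [16,17]. The other is to rewrite a momentum method as a moving average, as in [18].

Section 2 collects the assumptions and auxiliary lemmas. Section 3 proves the necessary conditions and then gives the construction. Section 4 presents examples, and Section 5 discusses what remains open.

## 2. Preliminaries

From now on, all spaces are finite-dimensional. We regard $\mathbb C^m$ as the Euclidean space $\mathbb R^{2m}$, and write $t_\pm=\max\{\pm t,0\}$. A bifunction $f$ is *monotone* on $C$ if $f(x,y)+f(y,x)\le0$ for $x,y\in C$. We use the following assumptions.

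**Assumption 1.** $f$ is continuous on $H\times H$.

**Assumption 2.** $f(x,\cdot)$ is convex and $f(x,x)=0$, for each $x\in H$.

**Assumption 3.** $f$ is pseudomonotone on $C$: if $x,y\in C$ and $f(x,y)\ge0$, then $f(y,x)\le0$.

**Assumption 4.** There are $c_1,c_2>0$ such that
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in H.$$

**Definition 1.** Problem (1) is *regular* if $\Omega\neq\emptyset$ and both $(f,C)$ and $(g,Q)$ satisfy Assumptions 1–4, with constants $c_1,c_2$ and $d_1,d_2$, respectively. The step sizes are *admissible* if $\eta>0$, $\eta\|A\|^2<1$, $\inf\lambda_k>0$, $\inf\mu_k>0$, and
$$\chi:=2\sup_k\max\{\lambda_kc_1,\lambda_kc_2,\mu_kd_1,\mu_kd_2\}<1.$$

**Remark 1.** Regular problems satisfy the hypotheses of [8]. Continuity and convexity are stated there only on the feasible sets. We require them everywhere because $w_k$ and $Az_k$ need not be feasible.

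**Definition 2.** Fix a regular problem and admissible step sizes. By [8, Theorem 1], the sequence (2) with $x_0=x_1=x\in C$ and $\theta_k=0$ converges to a point $\mathcal S(x)\in\Omega$. We call $\mathcal S$ the *selection map*.

Part (i) of the next lemma is the standard extragradient estimate (see [2,8]).

**Lemma 1.** *Let $f$ satisfy Assumptions 1–4, and let $\lambda>0$ satisfy $2\lambda\max\{c_1,c_2\}\le\chi$. For $x\in H$, let $y$ and $z$ minimize $\lambda f(x,\cdot)+\frac12\|\cdot-x\|^2$ and $\lambda f(y,\cdot)+\frac12\|\cdot-x\|^2$ over $C$, respectively. Put $\mathcal E=\|x-y\|^2+\|y-z\|^2$, and define $y',z',\mathcal E'$ in the same way from $x'\in H$.*

*(i) For $p\in EP(f,C)$, we have $\|z-p\|^2\le\|x-p\|^2-(1-\chi)\mathcal E$.*

*(ii) If $f$ is monotone on $C$, then $\|z-z'\|^2\le\|x-x'\|^2+\chi(\mathcal E+\mathcal E')$.*

**Proof.** For $p\in C$, the optimality conditions give
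$$\langle x-z,p-z\rangle\le\lambda[f(y,p)-f(y,z)],\qquad\langle x-y,z-y\rangle\le\lambda[f(x,z)-f(x,y)].$$
Adding them and using Assumption 4, we obtain
$$2\langle x-z,p-y\rangle\le2\lambda f(y,p)+\chi\mathcal E-2\|y-z\|^2.\tag{3}$$
For $p\in EP(f,C)$ we have $f(y,p)\le0$, so (i) follows from the identity
$$\|z-p\|^2-\|x-p\|^2=2\langle x-z,p-y\rangle+\|z-y\|^2-\|x-y\|^2.$$
The same identity, applied to $x-x'$, $y-y'$, $z-z'$ and $p=0$, gives
$$\|z-z'\|^2-\|x-x'\|^2\le2\langle x-z,y'-y\rangle+2\langle x'-z',y-y'\rangle+2\|y-z\|^2+2\|y'-z'\|^2.$$
Two applications of (3) now give (ii). □

The next lemma turns inertia into a change of step length.

**Lemma 2.** *Suppose that $x_0=x_1$, $w_k=x_k+\theta_k(x_k-x_{k-1})$ and $x_{k+1}=w_k+\Delta_k$, where $0\le\theta_k\le\alpha<1$. Then there are numbers $\vartheta_k\in[1,\frac1{1-\alpha}]$ and points $\bar x_k$, with $\bar x_1=x_1$, such that*
$$\bar x_{k+1}=\bar x_k+\vartheta_k\Delta_k,\qquad x_{k+1}=(1-\vartheta_k^{-1})x_k+\vartheta_k^{-1}\bar x_{k+1},\qquad w_k\in[x_k,\bar x_k],\tag{4}$$
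$$\|w_k-\bar x_k\|\le\frac1{1-\alpha}\sum_{l=1}^{k-1}\alpha^{k-1-l}\|\Delta_l\|.\tag{5}$$

**Proof.** Put $\Theta_k=\sum_{l\ge k}\theta_k\cdots\theta_l$, $\vartheta_k=1+\Theta_{k+1}$ and $\bar x_k=x_k+\Theta_k(x_k-x_{k-1})$. All assertions follow from $\Theta_k=\theta_k\vartheta_k$ and $x_{k+1}-x_k=\theta_k(x_k-x_{k-1})+\Delta_k$. □

**Lemma 3.** *Let $\Omega\subset H$ be nonempty and compact, and put $D(x)=\min\{1,\operatorname{dist}(x,\Omega)\}$. Let $\Pi:H\setminus\Omega\to[0,\infty)$ be continuous, let $B,J:H\to H$ be linear, and let $h\in(0,1)$. There are $\phi,\psi:H\to[0,\infty)$, vanishing exactly on $\Omega$, such that*
$$\phi\le hD^3,\qquad|\psi/\phi-\Pi|\le hD^2\quad\text{on }H\setminus\Omega,$$
*and the maps $\phi$, $\psi$, $x\mapsto\phi(x)Bx$ and $x\mapsto\psi(x)Jx$ are $h$-Lipschitz.*

**Proof.** A partition of unity gives a smooth function $\tilde\Pi$ on $H\setminus\Omega$ with $0<\tilde\Pi-\Pi<hD^2$. Choose smooth functions $\phi_i\ge0$, $i\geq1$, with compact supports in $H\setminus\Omega$, whose positivity sets cover $H\setminus\Omega$. Scale them so that $\phi_i\le2^{-i}hD^3$ and so that $\phi_i$, $\phi_i\tilde\Pi$, $\phi_iB$ and $\phi_i\tilde\Pi J$ are $2^{-i}h$-Lipschitz. Take $\phi=\sum\phi_i$ and $\psi=\sum\phi_i\tilde\Pi$. □

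Finally, we recall Kronecker's theorem. The uniform bound $T$ follows from compactness of the torus.

**Lemma 4** ([19, Chapter 23]). *Let $\nu$ be a real diagonal matrix whose diagonal entries are linearly independent over $\mathbb Q$. For every $\varepsilon>0$ there is $T>1$ such that each diagonal unitary matrix is within $\varepsilon$ of $e^{it\nu}$ for some $t\in[0,T-1]$.*

## 3. Main Results

### 3.1. Restrictions on the Limit

**Theorem 1.** *The selection map of a regular problem with admissible step sizes has the following properties.*

*(i) $\|\mathcal S(x)-p\|<\|x-p\|$ for all $x\in C\setminus\Omega$ and $p\in\Omega$.*

*(ii) $\mathcal S$ is continuous.*

*(iii) If $f$ and $g$ are monotone on $C$ and $Q$, then, for all $x,x'\in C$,*
$$\|\mathcal S(x)-\mathcal S(x')\|^2\le\|x-x'\|^2+\frac{\chi}{1-\chi}\big(\operatorname{dist}(x,\Omega)^2+\operatorname{dist}(x',\Omega)^2\big).$$

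**Proof.** Since $\eta\|A\|^2<1$, all $z\in H_1$ and $v\in H_2$ satisfy
$$\|z+\eta A^*(v-Az)\|^2\le\|z\|^2+\eta(\|v\|^2-\|Az\|^2).\tag{6}$$
Put
$$\mathcal E_k=\|x_k-y_k\|^2+\|y_k-z_k\|^2+\eta\|Az_k-u_k\|^2+\eta\|u_k-v_k\|^2.$$
Lemma 1(i), inequality (6) and the nonexpansiveness of $P_C$ give
$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-(1-\chi)\mathcal E_k,\quad\forall p\in\Omega.\tag{7}$$
If $\mathcal E_1=0$, the optimality conditions for $y_1$ and $u_1$ show that $x_1\in\Omega$. This proves (i).

By Assumptions 1 and 2, each $x_k$ depends continuously on the starting point $x$. By (7), $\|\mathcal S(x)-x_k\|\le2\operatorname{dist}(x_k,\Omega)$. Hence
$$\limsup_{x'\to x}\|\mathcal S(x')-\mathcal S(x)\|\le4\operatorname{dist}(x_k,\Omega)$$
for every $k$, which proves (ii).

In the monotone case, Lemma 1(ii) and (6) give
$$\|x_{k+1}-x'_{k+1}\|^2\le\|x_k-x_k'\|^2+\chi(\mathcal E_k+\mathcal E_k').$$
We sum over $k$ and bound $\sum\mathcal E_k$ and $\sum\mathcal E_k'$ by (7) to obtain (iii). □

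### 3.2. Prescribing the Limit

We now state the converse of Theorem 1(i) and (ii).

**Theorem 2.** *Let $\Omega\subset\mathbb R^d$ be nonempty, compact and convex, and let $K\subset\mathbb R^d\setminus\Omega$ be nonempty and compact. Let $R:K\to\Omega$ be continuous, with*
$$\|R(a)-p\|<\|a-p\|,\quad\forall a\in K,\ p\in\Omega.\tag{8}$$
*Let $\alpha\in[0,1)$ and $\varrho\in(0,1)$. Then there is a regular problem with $C=H_1\supset\mathbb R^d$, polyhedral $Q$, constants $c_1=c_2=d_1=d_2=\frac12$ and solution set $\Omega$ that has the following property. Whenever $x_0=x_1=a\in K$ and*
$$0\le\theta_k\le\alpha,\quad\lambda_k,\mu_k\in(0,1),\quad\sum_k\lambda_k=\infty,\quad\varrho\le\frac{\mu_k}{\lambda_k}\le\frac1\varrho,\quad\varrho\le\eta\|A\|^2<1,\tag{9}$$
*the sequence (2) converges to $R(a)$.*

In the construction, the $\mathbb R^d$-component of the iterate travels almost straight from $a$ to $R(a)$. Its distance from some solutions may first decrease and then increase. Additional oscillating coordinates store the squared distance gained in the first part of the trip and release it in the second. The bifunction $f$ turns these oscillators, and $g$ couples them to $\mathbb R^d$ when their phases point the right way. The constraint $Q$ records the starting point during the first iteration.

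We need two more lemmas. Under the hypotheses of Theorem 2, put
$$s(b)=\max_{p\in\Omega}\langle b,p\rangle,\qquad e_a=\frac{a-R(a)}{\|a-R(a)\|}.$$

**Lemma 5.** *There are $\gamma>0$ and, for $j=1,\dots,m$, unit vectors $b_j$, vectors $b_j^*$, continuous functions $\pi_j:K\to[0,1]$ and affine functions $\ell_j$ with gradient $b_j$, such that:*

*(i) $\ell_j\le-\gamma$ on $\Omega$.*

*(ii) The linear maps $Vc=\sum_jc_jb_j$ and $L_aX=(\pi_j(a)\langle b_j^*,X\rangle)_{j=1}^m$ satisfy $VL_a=I$ for each $a\in K$.*

*(iii) If $\pi_j(a)>0$, then $\ell_j(a)\ge\gamma$, $\langle b_j^*,e_a\rangle\ge\gamma$, and $\langle b_j,X\rangle-s(b_j)\ge\gamma$ for all $X$ on the segment from $a$ to $\frac12(a+R(a))$.*

*(iv) $\Sigma(a):=\sum_j\ell_j(a)_+\ge\gamma$ on $K$, and $\omega(a):=(\ell_j(a)_+/\Sigma(a))_{j=1}^m$ is injective on $K$.*

**Proof.** Inequality (8) says that $\langle e_a,X\rangle>s(e_a)$ at $X=\frac12(a+R(a))$. The same is then true on the whole segment in (iii).

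For a given $a$, choose a basis of unit vectors $b_j$ close to $e_a$, such that $e_a$ is a combination of them with positive coefficients. Let $(b_j^*)$ be the dual basis. The inequalities $\langle b_j^*,e_a\rangle>0$ and $\langle b_j,X\rangle>s(b_j)$ persist on a compact neighborhood of $a$ in $K$. The relative interiors of finitely many such neighborhoods cover $K$. Choose $\gamma$ so that these inequalities hold there with margin $3\gamma$, and take a subordinate continuous partition of unity.

Each neighborhood contributes $d+1$ indices. The first $d$ carry its basis. For these, $\pi_j$ is its partition function and $\ell_j=\langle b_j,\cdot\rangle-s(b_j)-\gamma$. The last index repeats one basis vector and has $b_j^*=0$, $\pi_j=0$ and $\ell_j=\langle b_j,\cdot\rangle-s(b_j)-2\gamma$. This gives (i)–(iii) and $\Sigma\ge\gamma$.

Suppose that $\omega(a')=\omega(a)$, and put $c=\Sigma(a')/\Sigma(a)$. The $d+1$ functions from a neighborhood containing $a$ are positive at $a$, so they satisfy $\ell_j(a')=c\,\ell_j(a)$. They span the affine functions on $\mathbb R^d$. The constant function gives $c=1$, and then $a'=a$. □

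Fix $L\ge\max\{1,\sup_a\|L_a\|\}$ and an $m\times m$ matrix $\nu$ as in Lemma 4. For parameters $\sigma,\tau\in(0,1)$, define
$$\Phi_a(\xi,\zeta)=\Big(\tau\|\xi\|-\big\|\sigma^{-1}\|\xi\|\operatorname{Re}\zeta-L_a\xi\big\|\Big)_+,\qquad\xi\in\mathbb R^d,\ \zeta\in\mathbb C^m.$$
This function is continuous in $(a,\xi,\zeta)$ and positively homogeneous in $\xi$. It is Lipschitz in $(\xi,\zeta)$ on bounded sets, uniformly in $a$.

**Lemma 6.** *Let $\Gamma_0>0$ and $0<r_-\le r_+$. There are $M_0\ge1$ and $\varepsilon_0>0$ such that, for every $\sigma\in(0,1)$, one can choose $\tau,\kappa\in(0,1)$ with the following property.*

*Let $a\in K$, $q=R(a)$ and $r_0\in[r_-,r_+]$. Let $\xi,\zeta$ be absolutely continuous on $[0,t_*]$ and satisfy, almost everywhere,*
$$\begin{aligned}
\dot\xi&=2\kappa\xi-\Gamma\,\Phi_a(\xi,\zeta)\,V\operatorname{Re}\zeta+E_1,\\
\dot\zeta&=i\nu\zeta+\Gamma\,\Phi_a(\xi,\zeta)\,V^T(X-p)+E_2,\qquad X=q+r_0^2e^{-2\kappa t}\xi,
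\end{aligned}\tag{10}$$
*where $\Gamma(t)\ge\Gamma_0$ and $p(t)\in\Omega$ are bounded and measurable. Suppose that*
$$\Big\|\xi(0)-\frac{a-q}{r_0^2}\Big\|+\int\|E_1\|\le\varepsilon_0,\qquad\int\|E_2\|\le\tau,\qquad\|\zeta(0)\|\le1,$$
*and that $|\zeta_j(0)|\ge2L\sigma$ whenever $\pi_j(a)>0$. Then $\|\xi\|\le M_0$ and $\|\zeta\|\le M_0$ on $[0,t_*]$.*

**Proof.** Put $D_*=\|a-q\|/r_0^2$. This number lies in a fixed interval $[D_-,D_+]$ with $D_->0$. The letter $M$ denotes constants that depend only on $\Omega,K,R,r_\pm$ and the data of Lemma 5. We choose $M_0>D_++1$ and $\varepsilon_0<\frac13$ first, then $\tau$, and then $\kappa$.

Let $[0,t']\subset[0,t_*]$ be the largest interval on which
$$\|\xi\|\le D_++1,\qquad\|\zeta\|\le M_0,\qquad|\zeta_j|\ge L\sigma\ \text{ whenever }\pi_j(a)>0.\tag{11}$$
It suffices to prove that these inequalities are strict on $[0,t']$.

Put $\Lambda(t)=\int_0^t\sigma\Gamma\Phi_a$ and $e=\xi/\|\xi\|$, with $e=0$ when $\xi=0$. Wherever $\Phi_a>0$, we have $\|\sigma^{-1}\operatorname{Re}\zeta-L_ae\|\le\tau$. Since $VL_a=I$, it follows that
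$$\dot\xi=-\dot\Lambda e+E_0,\qquad\|E_0\|\le2\kappa\|\xi\|+\tau\|V\|\dot\Lambda+\|E_1\|,\tag{12}$$
$$\Big|\frac d{dt}|\zeta_j|^2-2\dot\Lambda\,\pi_j(a)\langle b_j^*,e\rangle\langle b_j,X-p\rangle\Big|\le M\tau\dot\Lambda+2|\zeta_j||E_{2,j}|.\tag{13}$$
Let $I=\int_0^{t'}\|\xi\|$, and take $\tau\|V\|\le\frac12$. Integrating $\frac d{dt}\|\xi\|\le-\dot\Lambda+\|E_0\|$ gives
$$\Lambda(t')\le2(D_++1)+4\kappa I.\tag{14}$$

*Step 1. The integral $I$ is bounded independently of $\kappa$.* Constants in this step may also depend on $\sigma,\tau,\nu,\Gamma_0$ and $M_0$, but not on $\kappa$. Take $T$ from Lemma 4 with $\varepsilon=\sigma\tau/(8M_0)$. Suppose that $[t,t+T]\subset[0,t']$ and $\xi(t)\ne0$.

By (11), $|\zeta_j(t)|\ge\sigma|(L_ae(t))_j|$ for every $j$. Hence some diagonal unitary matrix maps $\zeta(t)$ to a vector with real part $\sigma L_ae(t)$. By Lemma 4,
$$\|\sigma^{-1}\operatorname{Re}(e^{iu\nu}\zeta(t))-L_ae(t)\|\le\tau/4\tag{15}$$
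for all $u$ in a subinterval of $[0,T]$ of fixed positive length. Put
$$Y(t)=\int_t^{t+T}\big(\dot\Lambda+\kappa\|\xi\|+\|E_1\|+\|E_2\|\big).$$
By (10) and (12), both $\|\xi(t+u)-\xi(t)\|$ and $\|\zeta(t+u)-e^{iu\nu}\zeta(t)\|$ are at most a constant times $Y(t)$, for $0\le u\le T$.

Suppose that $Y(t)\le c\|\xi(t)\|$, with $c$ a sufficiently small constant. Then, at the times $t+u$ given by (15), we have $\|\xi\|\ge\frac12\|\xi(t)\|$ and $\|\sigma^{-1}\operatorname{Re}\zeta-L_ae\|\le\tau/2$. Therefore $\dot\Lambda\ge\frac14\sigma\Gamma_0\tau\|\xi(t)\|$ at almost all of those times. So, whether or not $Y(t)\le c\|\xi(t)\|$, we have $\|\xi(t)\|\le M'Y(t)$ for a constant $M'$.

Integrating in $t$ and using (14), we obtain
$$I\le T(D_++1)+M'T\big(\Lambda(t')+\kappa I+2\big)\le M''(1+\kappa I).$$
Choose $\kappa\le\varepsilon_0/(4M'')$. Then $I\le2M''$, $2\kappa I\le\varepsilon_0$ and $\Lambda(t')\le2D_++4$. Requiring also $\tau\|V\|(2D_++4)\le\varepsilon_0$, we get
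$$\|\xi(0)-D_*e_a\|+\int_0^{t'}\|E_0\|\le3\varepsilon_0.\tag{16}$$

*Step 2. The path is almost straight.* The curve $\xi^\circ=(D_*-\Lambda)_+e_a$ satisfies $\dot\xi^\circ\in-\dot\Lambda\,\partial\|\cdot\|(\xi^\circ)$. The subdifferential of the norm is monotone, so (12) and (16) give
$$\|\xi-\xi^\circ\|\le3\varepsilon_0,\qquad\Lambda\le D_*+3\varepsilon_0.\tag{17}$$
Moreover, the derivative of $(1-e^{-2\kappa t})\|\xi\|$ is at most $2\kappa\|\xi\|+\|E_0\|$. This quantity is therefore at most $4\varepsilon_0$, and
$$\|X-q-r_0^2\xi^\circ\|\le7r_+^2\varepsilon_0.\tag{18}$$
By (17), $\|\xi\|<D_++1$. By (13), $\|\zeta\|^2\le1+M(D_++1)+2M_0$, which is less than $M_0^2$ if $M_0$ is large.

*Step 3. The oscillators in use are not exhausted.* Let $\pi_j(a)>0$, and put
$$I_j(t)=\int_0^t\dot\Lambda\,\langle b_j^*,e\rangle\langle b_j,X-p\rangle.$$
While $\Lambda\le D_*-\sqrt{\varepsilon_0}$, inequality (17) gives $\|e-e_a\|\le6\sqrt{\varepsilon_0}$. Using (18) and $\langle b_j,p\rangle\le s(b_j)$, we obtain
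$$\langle b_j^*,e\rangle\langle b_j,X-p\rangle\ge\langle b_j^*,e_a\rangle\big(\langle b_j,a-r_0^2\Lambda e_a\rangle-s(b_j)\big)-M\sqrt{\varepsilon_0}.$$
The right side is affine in $\Lambda$, so its mean over $[0,\Lambda]$ is its value at $\Lambda/2$. The point $a-\frac12r_0^2\Lambda e_a$ lies on the segment in Lemma 5(iii). Thus
$$I_j\ge(\gamma^2-M\sqrt{\varepsilon_0})\Lambda$$
during this period. Afterwards, $\Lambda$ increases by at most $\sqrt{\varepsilon_0}+3\varepsilon_0$, so $I_j$ decreases by at most $M\sqrt{\varepsilon_0}$.

Since $D_*\ge D_-$, a small $\varepsilon_0$, independent of $\sigma$, ensures that $I_j\ge0$ throughout. Now (13) gives
$$|\zeta_j|^2\ge4L^2\sigma^2-(M+2M_0)\tau>L^2\sigma^2$$
for small $\tau$. All inequalities in (11) are strict, as required. □

**Proof of Theorem 2.** *Step 1. Constants.* Put
$$\Sigma_+=\max_K\Sigma,\qquad r_-=\frac{\varrho\gamma}{1+6m},\qquad r_+=\frac{\Sigma_+}{1-\alpha},\qquad\Gamma_0=\frac{\varrho^2}{8(1+6m)}.$$
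Take $M_0,\varepsilon_0$ from Lemma 6, and let
$$M_1=2\max\Big\{r_+M_0,\ M_0,\ r_-^{-1}\big(1+\max_{a\in K}\|a-R(a)\|\big)\Big\}.$$
From now on, $M$ denotes constants that depend only on the data fixed so far. Choose $\delta_1>0$ small in terms of these data, and put
$$\delta_2=\frac{\delta_1}{8M_1},\qquad\sigma=\frac{\gamma\delta_2^2}{3L\Sigma_+}.$$
Take $\tau,\kappa$ from Lemma 6. Finally, choose $h>0$ small in terms of everything else. Constants in $O(\cdot)$ may depend on all the earlier choices. They do not depend on $h$, the starting point, the parameters in (9), or the iteration index.

*Step 2. The problem.* Let
$$H_1=\mathbb R^d\times\mathbb C^m\times\mathbb R^m\times\mathbb R,\qquad x=(X,Z,N,F),$$
and identify $\mathbb R^d$ with the first factor. Define the linear functional $r(x)=\delta_2^{-2}\sum_jN_j$. For $a\in K$, let $\mathcal D(a)$ be the convex set on which, with $r=r(x)$,
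$$N=\delta_2^2r\,\omega(a),\quad0<r\le M_1,\quad\|X-R(a)\|\le M_1r,\quad\|Z\|\le M_1r,\quad\tfrac14\delta_1r\le F\le M_1r.$$
Define $\mathcal D'(a)\subset\mathcal D(a)$ by replacing $M_1$ with $M_1/2$ and $\delta_1/4$ with $\delta_1/2$.

By Lemma 5(iv), the sets $\mathcal D(a)$ are disjoint, and $a$ is a continuous function of $x$ on their union. This union is closed in $H_1\setminus\Omega$, because a limit point with $r=0$ belongs to $R(K)$. Put
$$\Pi(x)=\Phi_a\Big(\frac{X-R(a)}r,\frac Zr\Big),\qquad x\in\mathcal D(a).$$
Tietze's theorem extends $\Pi$ to a continuous map $H_1\setminus\Omega\to[0,M_1]$. Let
$$Bx=(0,(\kappa-i\nu)Z,\kappa N,\kappa F),\qquad Jx=(V\operatorname{Re}Z,-V^TX,0,0),$$
and take $\phi,\psi$ from Lemma 3. The bifunctions
$$f_0(x,x')=\langle Bx,x'-x\rangle,\qquad g_0(x,x')=\langle Jx,x'-x\rangle+s(V\operatorname{Re}Z')-s(V\operatorname{Re}Z)$$
are monotone, since $\langle Bx,x\rangle\ge0$ and $J$ is skew. Define the affine functions
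$$U_j(x)=F-\delta_1\ell_j(X),\qquad W_j(x)=F-\delta_2\big(\ell_j(X)-N_j-\operatorname{Re}Z_j\big).$$
Let $H_2=H_1\times\mathbb R^{2m}$, and write $\hat u$ for the $H_1$-component of $u\in H_2$. Let $Ax$ consist of $x$ and the linear parts of the $U_j$ and $W_j$. Then $1\le\|A\|^2\le1+6m$. Let $Q$ be the product of $H_1$ with the half-lines that express $U_j\ge0$ and $W_j\ge0$. Finally, set $C=H_1$ and
$$f(x,x')=\phi(x)f_0(x,x'),\qquad g(u,v)=\psi(\hat u)g_0(\hat u,\hat v).$$

Assumptions 1 and 2 are clear. For $x\in\Omega$, both $f_0(x,\cdot)$ and $g_0(x,\cdot)$ are nonnegative, and elsewhere the weights are positive. Hence $f(x,x')\ge0$ implies $f_0(x,x')\ge0$, and so $f(x',x)\le0$. The same argument applies to $g$, which proves Assumption 3.

For $G(x,x')=\psi(x)g_0(x,x')$, the quantity $G(x,x'')-G(x,x')-G(x',x'')$ equals
$$\langle\psi(x)Jx-\psi(x')Jx',x''-x'\rangle+(\psi(x)-\psi(x'))\big(s(V\operatorname{Re}Z'')-s(V\operatorname{Re}Z')\big).$$
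This is $O(h)\|x-x'\|\|x'-x''\|$, and the analogous bound holds for $f$. So Assumption 4 holds with all constants equal to $\frac12$.

We have $EP(f,C)=\ker B=\mathbb R^d$. Since $V$ is onto, a point $X\in\mathbb R^d$ satisfies $g_0(X,\cdot)\ge0$ exactly when $X\in\Omega$. Also $A\Omega\subset Q$, by Lemma 5(i). The solution set is therefore $\Omega$.

*Step 3. The first iteration.* Fix $a\in K$ and parameters satisfying (9). Put
$$q=R(a),\qquad\rho_k=\lambda_k\phi(y_k),\qquad\Psi(x,p)=(-V\operatorname{Re}Z,V^T(X-p),0,0).$$
All subgradients of $s$ belong to $\Omega$. Thus there are $p_k,p_k'\in\Omega$ for which (2) reads
$$\begin{gathered}
y_k=w_k-\lambda_k\phi(w_k)Bw_k,\qquad z_k=w_k-\rho_kBy_k,\\
\hat u_k=z_k+\mu_k\psi(z_k)\Psi(z_k,p_k'),\qquad x_{k+1}=w_k+\Delta_k,\\
\Delta_k=-\rho_kBy_k+\eta\mu_k\psi(\hat u_k)\Psi(\hat u_k,p_k)+\eta\sum_j\big(U_j(z_k)_-\nabla U_j+W_j(z_k)_-\nabla W_j\big).
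\end{gathered}\tag{19}$$
Take $\bar x_k,\vartheta_k$ from Lemma 2, and write $\bar r_k=r(\bar x_k)$.

At $k=1$ we have $y_1=z_1=a$, $U_j(a)_-=\delta_1\ell_j(a)_+$ and $W_j(a)_-=\delta_2\ell_j(a)_+$. In particular, $r(\Delta_1)=\eta\Sigma(a)$. Hence both $x_2=a+\Delta_1$ and $\bar x_2=a+\vartheta_1\Delta_1$ satisfy
$$\begin{gathered}
r\in[r_-,r_+],\qquad\|X-a\|\le M\delta_1^2+O(h),\\
N/r=\delta_2^2\omega(a),\qquad Z/r=\delta_2^2\omega(a)+O(h),\qquad F/r=\delta_1+\delta_2.
\end{gathered}\tag{20}$$
So both points belong to $\mathcal D'(a)$.

We prove by induction that $\bar x_k\in\mathcal D'(a)$ for all $k\ge2$. In Steps 4–6, assume that this holds for $2\le k\le n$, and let $k$ range over these indices.

*Step 4. Estimates for one iteration.* By (4) and convexity, $x_k,w_k\in\mathcal D'(a)$. Therefore $\phi(w_k)=O(h)r(w_k)^3$. Recall that $\phi$ is $h$-Lipschitz and $\psi\le(M_1+1)\phi$. Applying (19) successively, we find that $y_k,z_k,\hat u_k$ are within $O(\phi(w_k))$ of $w_k$. Their $N$-components are multiples of $\omega(a)$. These points thus lie in $\mathcal D(a)$, and their values of $\phi$ and $r$ are $1+O(h)$ times those at $w_k$.

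On $\mathcal D(a)$ we have $\ell_j(X)\le\|X-q\|\le M_1r$, so
$$W_j\ge(\tfrac14\delta_1-2M_1\delta_2)r=0.$$
The terms containing $W_j$ in (19) therefore vanish. In particular, $N(\bar x_{k+1})$ is still a multiple of $\omega(a)$, and
$$\bar r_{k+1}=\bar r_k-\kappa\vartheta_k\rho_kr(y_k)<\bar r_k.\tag{21}$$

We claim that
$$(1-\alpha)\bar r_k\le r(x_k),\,r(w_k)\le2\bar r_k,\qquad\bar r_{k+1}=(1-O(h))\bar r_k.\tag{22}$$
The lower bounds follow from (4) and $r(x_{k-1})\ge0$. For the rest, note that $r(x_2)\le\bar r_2$. If $r(x_k)\le2\bar r_k$, then $r(w_k)\le2\bar r_k$, and (21) gives the last relation in (22). Then (4) gives $r(x_{k+1})\le(1+\alpha)\bar r_k\le2\bar r_{k+1}$. This proves the claim.

Put $\beta_k=\eta\sum_jU_j(z_k)_-$. Since $U_j\ge-\delta_1M_1r$ on $\mathcal D(a)$, we have
$$\beta_k\le M\delta_1\bar r_k,\qquad\|\Delta_k\|\le O(\rho_k)+2\beta_k,\qquad\rho_k=O(h)\bar r_k^3.\tag{23}$$
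The terms containing $U_j$ do not change $r$ and do not decrease $F$. For small $\delta_1$ and $h$, it follows that $\bar x_{n+1}\in\mathcal D(a)$.

Suppose that $\beta_k>0$. Then $0<F(z_k)<\delta_1\ell_j(X(z_k))$ for some $j$. By Lemma 5(i), this gives $\gamma\le\|X(z_k)-q\|\le M_1r(z_k)$. It also gives
$$F(w_k)/r(w_k)=F(z_k)/r(z_k)\le M_1\delta_1.$$
Since $F(w_k)\ge(1-\alpha)F(\bar x_k)$ by (4), we conclude that
$$\beta_k>0\quad\Longrightarrow\quad\bar r_k\ge1/M\ \text{ and }\ F(\bar x_k)\le M\delta_1\bar r_k.\tag{24}$$

*Step 5. Passage to system (10).* The polygon through $\bar x_2,\dots,\bar x_{n+1}$ lies in $\mathcal D(a)$. By (21), it can be parametrized as $x(t)$, $0\le t\le t_{n+1}$, with
$$r=r(x(t))=r_0e^{-\kappa t},\qquad r_0=\bar r_2,\qquad x(t_k)=\bar x_k.$$
On $(t_k,t_{k+1})$, we have
$$\dot x=\frac{r}{\rho_kr(y_k)}\Delta_k,\qquad t_{k+1}-t_k=O(\rho_k).\tag{25}$$
On this interval, put $p(t)=p_k$ and
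$$\xi=\frac{X-q}{r^2},\qquad\zeta=\frac Zr,\qquad\Gamma=\eta\,\frac{\mu_k}{\lambda_k}\,\frac{\phi(\hat u_k)}{\phi(y_k)}\,\frac r{r(y_k)},\qquad\beta=\frac{\beta_k}{\rho_kr(y_k)},$$
$$\varepsilon(t)=\|y_k-x(t)\|+\|\hat u_k-x(t)\|.$$
By (9) and Step 4, $\Gamma_0\le\Gamma\le M$.

Each of the ratios $(X-q)/r$, $Z/r$ and $F/r$ is bounded on $\mathcal D(a)$. Its values at $y_k$ and $\hat u_k$ therefore differ from its value at $x(t)$ by $O(\varepsilon/r)$. Lemma 3 and the homogeneity of $\Phi_a$ now give
$$\frac{\psi(\hat u_k)}{\phi(\hat u_k)}=r\,\Phi_a(\xi,\zeta)+O(hr^2+\varepsilon/r),\qquad r\,\Phi_a(\xi,\zeta)\le M_1.$$
Substituting (19) into (25), we obtain system (10), together with $\frac d{dt}(F/r)=\beta+E_3$, where
$$\|E_1\|\le\frac{\delta_1\beta}r+O(E),\qquad\|E_2\|+|E_3|=O(E),\qquad E:=hr+\frac{\varepsilon}{r^2}.\tag{26}$$

*Step 6. The accumulated error.* On the $k$th segment,
$$\varepsilon(t)=O\big(\|w_k-\bar x_k\|+\|\Delta_k\|+hr^3\big).$$
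Moreover, $\int r\,dt\le r_+/\kappa$. By (23) and (25),
$$\int E=O(h)\Big(1+\sum_{k=2}^n\bar r_k\big(\|w_k-\bar x_k\|+\|\Delta_k\|\big)\Big).$$
Since $\bar r_k$ is decreasing for $k\ge2$, inequality (5) bounds the last sum by $O(1+\sum_{k=2}^n\bar r_k\|\Delta_k\|)$. By (21) and (22), $\sum\bar r_k\rho_k=O(1)$. Also $\beta_k\le r_+\int_{t_k}^{t_{k+1}}\beta$, because
$$\int_{t_k}^{t_{k+1}}\beta r\,dt=\vartheta_k\beta_k.\tag{27}$$
Using (23) once more, we get
$$\int E=O(h)\Big(1+\int\beta\Big).\tag{28}$$

If some $\beta_k$ is positive, consider the last such $k\le n$. Integrating the equation for $F/r$ and using (24) gives $\int_0^{t_k}\beta\le M\delta_1+\int|E_3|$. By (23) and (27), the $k$th segment adds at most $M\delta_1$. Together with (28), this shows that, for small $h$,
$$\int\beta\le M\delta_1+O(h),\qquad\int E=O(h).\tag{29}$$
The same bounds hold if all the $\beta_k$ vanish.

By (24), $r\ge1/M$ wherever $\beta>0$. Hence (20), (26) and (29) give
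$$\Big\|\xi(0)-\frac{a-q}{r_0^2}\Big\|+\int\|E_1\|\le M\delta_1^2+O(h)\le\varepsilon_0,\qquad\int\|E_2\|=O(h)\le\tau.$$
Also $\|\zeta(0)\|\le1$, and $|\zeta_j(0)|\ge3L\sigma-O(h)\ge2L\sigma$ whenever $\pi_j(a)>0$. Lemma 6 applies. At $\bar x_{n+1}$, it gives
$$\|X-q\|\le M_0r^2\le\tfrac12M_1r,\qquad\|Z\|\le M_0r\le\tfrac12M_1r.$$
Finally, $r\le r_+\le\frac12M_1$, and (20) and (29) give $\frac12\delta_1\le F/r\le1$. Thus $\bar x_{n+1}\in\mathcal D'(a)$, which closes the induction.

*Step 7. Convergence.* Suppose that the decreasing sequence $(\bar r_k)_{k\geq2}$ had a positive limit. Then the points $y_k$ would stay in a compact subset of $H_1\setminus\Omega$, on which $\phi$ is bounded away from zero. Since $\sum\lambda_k=\infty$, this contradicts (21). Hence $r(x_k)\le2\bar r_k\to0$. As $x_k\in\mathcal D'(a)$, it follows that $x_k\to R(a)$. □

### 3.3. Characterization of the Selection Maps

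**Theorem 3.** *Let $\Omega\subset\mathbb R^d$ be nonempty, compact and convex. Consider all regular problems with $\mathbb R^d\subset C$ and solution set $\Omega$, and all admissible step sizes. Let $\mathcal R$ be the set of restrictions to $\mathbb R^d$ of the resulting selection maps.*

*(i) Let $K\subset\mathbb R^d\setminus\Omega$ be nonempty and compact. A map $R:K\to\Omega$ is the restriction of a member of $\mathcal R$ if and only if it is continuous and satisfies (8).*

*(ii) The closure of $\mathcal R$ under uniform convergence on compact sets consists of all continuous quasi-nonexpansive retractions onto $\Omega$. These are the continuous maps $R:\mathbb R^d\to\Omega$ with $\|R(x)-p\|\le\|x-p\|$ for all $x\in\mathbb R^d$ and $p\in\Omega$.*

**Proof.** Part (i) follows from Theorems 1 and 2. By Theorem 1 and (7), every map in the closure of $\mathcal R$ has the properties in (ii).

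Conversely, let $R$ have these properties, and let $0<\varepsilon<1$. The map $(1-\varepsilon)R+\varepsilon P_\Omega$ satisfies (8) on
$$K=\{x:\varepsilon\le\operatorname{dist}(x,\Omega)\le1/\varepsilon\}.$$
By (i), it agrees on $K$ with some $\mathcal S\in\mathcal R$. Hence $\|\mathcal S-R\|\le\varepsilon\operatorname{diam}\Omega$ on $K$. If $\operatorname{dist}(x,\Omega)<\varepsilon$, then both $\mathcal S(x)$ and $R(x)$ are within $\varepsilon$ of $P_\Omega x$. Letting $\varepsilon\to0$ proves (ii). □

**Remark 2.** The bifunctions in Theorem 2 are monotone bifunctions multiplied by scalar weights, and the weights do not change either equilibrium set. They cannot be dispensed with in general. Suppose that a monotone problem had the property in Theorem 2. Taking $\theta_k=0$ and $\lambda_k=\mu_k=\lambda$, and letting $\lambda\to0$ in Theorem 1(iii), would show that $R$ is nonexpansive.

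## 4. Examples

Condition (8) is automatic when $\operatorname{dist}(K,\Omega)>\operatorname{diam}\Omega$. In that case, every continuous map $K\to\Omega$ is realized. The examples below use $\alpha=\varrho=\frac12$. Then (9) includes the step sizes and all five inertial rules tested in [8, Section 4].

**Example 1.** Let $\Omega=[0,1]$ and $K=[3,4]$. A single basis suffices in Lemma 5, so $m=2$, $H_1=\mathbb R^8$ and $H_2=\mathbb R^{12}$. In these fixed dimensions, the limit can be any continuous function $[3,4]\to[0,1]$ of the starting point, including a nowhere differentiable one.

Now let $K_0\subset K$ be any nonempty closed set, and take $R(a)=\operatorname{dist}(a,K_0)$. By [8, Theorem 2], MIEM converges to $0$. Among starting points in $K$, the two algorithms of [8] therefore have the same limit exactly on $K_0$.

**Example 2.** Let $\Omega$ be the closed unit ball of $\mathbb R^d$, let $K$ be the sphere of radius $4$ about the origin, and put $R(a)=-a/4$. On the resulting problem, IEM converges from each point of $K$ to the solution *farthest* from that point.

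**Example 3.** Let $\Omega$ be the closed unit disc. Let $K$ be a segment of arbitrarily small length $\varepsilon$ whose points are at distances between $3$ and $4$ from $\Omega$. Taking $R$ to be a space-filling curve gives a problem on which every solution is reached from $K$. On every monotone regular problem with this solution set and $K\subset C$, Theorem 1(iii) gives instead
$$(\operatorname{diam}\mathcal S(K))^2\le\varepsilon^2+\frac{32\chi}{1-\chi}.$$

## 5. Conclusions

We have characterized the selection maps of algorithm (2) for compact solution sets and compact sets of nonsolutions, allowing finitely many auxiliary coordinates. They are exactly the continuous maps that satisfy the strict Fejér inequality. Each is realized by one problem for all the parameters in (9). Consequently, under the hypotheses of [8], no additional restriction on such maps can be included in the conclusion of Theorem 1 of that paper.

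Our construction uses very small weights and gives no useful convergence rate. Its dimension depends on $\Omega$, $K$ and $R$. We have not determined which maps occur without auxiliary coordinates, or for a single equilibrium problem. We have also not determined which discontinuous maps arise as weak limits in infinite dimensions.
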